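# A SHORT PROOF OF THE STRONG UNIFORM CONSISTENCY OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be the kernel estimate, with bandwidth $h_n$, of a uniformly continuous density $f$ on $\mathbf R^d$, formed from $n$ independent observations. Assume that the kernel is a bounded Riemann integrable density whose supremum over a moving unit cube is integrable. We give a short, self-contained proof that $\sup_x|f_n(x)-f(x)|\to0$ with probability one when $h_n\to0$ and $nh_n^d/\log n\to\infty$. This contains the main theorem of Devroye and Wagner (1980). The proof compares $f_n$ with a histogram that depends on neither the kernel nor the bandwidth, and its only probabilistic estimate is a bound on the binomial moment generating function. The same proof covers data-dependent bandwidths satisfying the same two conditions.

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn independently from a density $f$ on $\mathbf R^d$. Given a probability density $K$ and bandwidths $h_n>0$, the estimate of Rosenblatt (1956) and Parzen (1962) is

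$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\big((x-X_i)/h_n\big).$$

It is strongly uniformly consistent if

$$\sup_x|f_n(x)-f(x)|\to0\qquad\text{w.p. 1.}\tag{1.1}$$

Devroye and Wagner (1980) proved (1.1) for uniformly continuous $f$ and for Riemann integrable kernels that need not have bounded variation. Our purpose is to give a much simpler proof. We prove the stronger form of the theorem which, as they report in a closing note, follows from the work of Bertrand-Retali (1978).

Throughout, $\|\cdot\|$ is the maximum norm on $\mathbf R^d$. "Riemann integrable" means Riemann integrable on every cube. For a bounded function this is equivalent, by Lebesgue's criterion, to continuity almost everywhere.

**Theorem 1.** *Let $f$ be uniformly continuous, and let $K$ be a bounded Riemann integrable probability density such that*

$$\int_{\mathbf R^d}\ \sup_{\|v-u\|<1}K(v)\,du<\infty.\tag{1.2}$$

*Then* (1.1) *holds whenever*

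$$h_n\to0\quad\text{and}\quad nh_n^d/\log n\to\infty.\tag{1.3}$$

**Remarks.** Put $L(z)=\sup_{\|x\|>z}K(x)$ and $L^{-1}(t)=\sup\{z:L(z)\ge t\}$. In place of (1.2) and (1.3), Theorem 1 of Devroye and Wagner assumes

$$\int_0^\infty z^{d-1}L(z)\,dz<\infty\tag{1.4}$$

and

$$h_n\to0,\qquad\frac{nh_n^d}{(L^{-1}(\varepsilon h_n^d))^d\log n}\to\infty\quad\text{for all }\varepsilon>0.\tag{1.5}$$

Their theorem is a special case of the one above, for the following two reasons.

(i) *Condition* (1.4) *implies* (1.2). The integrand in (1.2) is bounded, and for $\|u\|\ge2$ it is at most $L(\|u\|/2)$. Moreover $\int L(\|u\|/2)\,du=d4^d\int_0^\infty z^{d-1}L(z)\,dz$.

(ii) *Condition* (1.5) *implies* (1.3). Since $K$ is a density, $L(z_0)>0$ for some $z_0>0$. Hence $L^{-1}(h_n^d)\ge z_0$ for large $n$, and it suffices to take $\varepsilon=1$.

The proof of Devroye and Wagner refines the symmetrization argument of Vapnik and Chervonenkis (1971) to handle rectangles of small probability. It then approximates $K$ by a step function off an exceptional set, and treats the tail of $K$ by a second approximation. Wu and Wu (2022) adapt this method to compact manifolds. Empirical process theory gives sharp rates when the translates and dilates of $K$ form a class of Vapnik–Chervonenkis type (Giné and Guillou (2002), Einmahl and Mason (2005)), but Wu and Wu show that a Riemann integrable kernel need not have this property. Portier (2026) gives an elementary symmetrization argument, which he applies to piecewise monotone kernels on the line. The proof below needs no symmetrization, shatter coefficients or covering numbers, and it truncates neither $K$ nor $f$.

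Its main step is to spread each observation over a cell much smaller than the bandwidth. This device is not new. Calder and García Trillos (2022), for example, place such an intermediate density between the sample and the true density in their study of graph Laplacians on compact manifolds. Cells that are a small fraction of the bandwidth also occur in the $L_1$ theory of Devroye (1983) and in binned kernel estimates (Jones (1989)). Uniform consistency of histograms is classical (see Révész (1972)), and our proof of it is a variant of the method of Chernoff (1952). What is offered here is the reduction of the whole theorem to two short lemmas. I have not seen Bertrand-Retali's proof, so the comparison with earlier proofs does not extend to it.

The argument does not require the bandwidth to be fixed in advance. Let $H_n=H_n(X_1,\ldots,X_n)$ be a positive random variable, and let $\hat f_n$ be the estimate with bandwidth $H_n$.

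**Theorem 2.** *Let $f$ and $K$ be as in Theorem 1. If*

$$H_n\to0\quad\text{and}\quad nH_n^d/\log n\to\infty\tag{1.6}$$

*w.p. 1, then $\sup_x|\hat f_n(x)-f(x)|\to0$ w.p. 1. If* (1.6) *holds in probability, so does the conclusion.*

This contains both parts of Theorem 2 of Devroye and Wagner. Their hypotheses include (1.4) and $H_n\to0$, and they give $nH_n^{2d}\to\infty$ in the relevant mode of convergence. Then (1.6) holds, because $nH_n^d/\log n=(nH_n^{2d})^{1/2}\,n^{1/2}/\log n$. For other results on random bandwidths see Deheuvels and Hominal (1980), Devroye and Penrod (1984), and Einmahl and Mason (2005). No priority is claimed for the statement of Theorem 2.

The suprema above need not be assumed measurable, provided that convergence in probability is read in terms of outer probability.

## 2. Details

Write $\|g\|_\infty=\sup_x|g(x)|$, and put

$$K_h(x)=h^{-d}K(x/h),\qquad f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

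Let $M=\|f\|_\infty$ and $w(r)=\sup_{\|x-y\|\le r}|f(x)-f(y)|$, so that $w\le M$ and $w(r)\to0$ as $r\to0$. The constant $M$ is finite: if $r>0$ and $w(r)\le1$, then integrating $f$ over the cube of radius $r$ about $x$ gives $(2r)^d(f(x)-1)\le1$.

For $a>0$, partition $\mathbf R^d$ into the cells $Q=a(j+[0,1)^d)$, $j\in\mathbf Z^d$, and let $N_Q$ be the number of $X_1,\ldots,X_n$ in $Q$. The *histogram of side $a$* is the function equal to $N_Q/(na^d)$ on each $Q$.

We use two lemmas. The first says that a histogram of side proportional to $(\log n/n)^{1/d}$ is uniformly close to $f$. The second, which is deterministic, says that smoothing a histogram with a much larger bandwidth nearly reproduces the kernel estimate.

**Lemma 1.** *Let $f$ be uniformly continuous and $0<\varepsilon\le1$. For $n\ge2$ let $p_n$ be the histogram of side $a_n$, where*

$$a_n^d=\frac{\log n}{M\varepsilon^2n}.$$

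*Then, w.p. 1, $\|p_n-f\|_\infty\le5M\varepsilon$ for all large $n$.*

To state the second lemma, define the oscillation of $K$ and its integral by

$$\omega_\delta(u)=\sup_{\|v-u\|<\delta}K(v)-\inf_{\|v-u\|<\delta}K(v),\qquad\Omega(\delta)=\int\omega_\delta(u)\,du.$$

Since the balls are open, the supremum is lower semicontinuous in $u$ and the infimum is upper semicontinuous. Both are therefore measurable.

**Lemma 2.** *Let $K$ be as in Theorem 1. Then $\Omega(\delta)\to0$ as $\delta\to0$. For any sample and any $a,h>0$, the histogram $p$ of side $a$ satisfies*

$$\|f_{n,h}-K_h*p\|_\infty\le\|p\|_\infty\,\Omega(a/h).\tag{2.1}$$

**Proof of Lemma 1.** Each $N_Q$ is binomial with mean $m_Q=n\int_Qf$, and

$$\sum_Qm_Q=n,\qquad\varepsilon^2m_Q\le\varepsilon^2Mna_n^d=\log n.\tag{2.2}$$

For $t=\pm\varepsilon$ we have $e^t-1-t\le\varepsilon^2$, so

$$Ee^{t(N_Q-m_Q)}=e^{-tm_Q}\Big(1+\frac{m_Q}n(e^t-1)\Big)^n\le e^{m_Q(e^t-1-t)}\le e^{\varepsilon^2m_Q}.$$

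Consider the sum of nonnegative terms

$$Z_n=\sum_Q\big[\cosh\big(\varepsilon(N_Q-m_Q)\big)-1\big].$$

Subtracting 1 makes each cell contribute in proportion to its mass, so that all the cells of $\mathbf R^d$ can be treated at once. Indeed, by $e^s-1\le se^s$ and (2.2),

$$EZ_n\le\sum_Q\big(e^{\varepsilon^2m_Q}-1\big)\le\sum_Q\varepsilon^2m_Q\,e^{\varepsilon^2m_Q}\le n^2.$$

Thus $\sum_nZ_n/n^4$ has finite expectation, and $Z_n/n^4\to0$ w.p. 1. Consequently, w.p. 1, for all large $n$ and every $Q$,

$$e^{\varepsilon|N_Q-m_Q|}\le2(Z_n+1)\le n^4,$$

which gives

$$\frac{|N_Q-m_Q|}{na_n^d}\le\frac{4\log n}{\varepsilon na_n^d}=4M\varepsilon.$$

Finally, $m_Q/(na_n^d)$ is the average of $f$ over $Q$. It lies within $w(a_n)$ of every value of $f$ on $Q$, and $w(a_n)\le M\varepsilon$ for large $n$. ∎

**Proof of Lemma 2.** As $\delta\to0$, $\omega_\delta(u)\to0$ at each continuity point of $K$, hence almost everywhere. For $\delta\le1$, $\omega_\delta$ is at most the integrand in (1.2). Dominated convergence gives $\Omega(\delta)\to0$.

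Let $Q_i$ be the cell containing $X_i$, so that $p=(na^d)^{-1}\sum_iI_{Q_i}$. If $y\in Q_i$, then $\|X_i-y\|<a$, and so

$$|K_h(x-X_i)-K_h(x-y)|\le h^{-d}\omega_{a/h}\big((x-y)/h\big).$$

Therefore, for every $x$,

$$\begin{aligned}
|f_{n,h}(x)-K_h*p(x)|&=\Big|\frac1{na^d}\sum_{i=1}^n\int_{Q_i}\big[K_h(x-X_i)-K_h(x-y)\big]\,dy\Big|\\
&\le\int h^{-d}\omega_{a/h}\big((x-y)/h\big)\,p(y)\,dy\ \le\ \|p\|_\infty\,\Omega(a/h).\qquad∎
\end{aligned}$$

**Proof of Theorem 1.** Fix $0<\varepsilon\le1$, take $a_n$ and $p_n$ from Lemma 1, and write

$$f_{n,h}-f=(f_{n,h}-K_h*p_n)+K_h*(p_n-f)+(K_h*f-f).$$

The first term is bounded by (2.1). The second is at most $\|p_n-f\|_\infty$ in absolute value, since $K_h$ is a density. The third is at most

$$B(h)=\int K(u)\,w(h\|u\|)\,du$$

in absolute value, and $B(h)\to0$ as $h\to0$ by dominated convergence. If $\|p_n-f\|_\infty\le5M\varepsilon$, then $\|p_n\|_\infty\le6M$. Hence, by Lemma 1, w.p. 1 and for all large $n$,

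$$\|f_{n,h}-f\|_\infty\le6M\,\Omega(a_n/h)+5M\varepsilon+B(h)\qquad\text{for every }h>0.\tag{2.3}$$

Under (1.3), $h_n\to0$ and $(a_n/h_n)^d=\log n/(M\varepsilon^2nh_n^d)\to0$. Taking $h=h_n$ in (2.3) gives $\limsup_n\|f_n-f\|_\infty\le5M\varepsilon$ w.p. 1. Now let $\varepsilon$ run through $1,\frac12,\frac13,\ldots$. ∎

**Proof of Theorem 2.** Since (2.3) holds for all $h$ simultaneously, we may take $h=H_n$. By (1.6),

$$R_n=6M\,\Omega(a_n/H_n)+B(H_n)\to0$$

w.p. 1 or in probability, according to the hypothesis. In the first case we conclude as in Theorem 1. In the second case,

$$P\{\|\hat f_n-f\|_\infty>6M\varepsilon\}\le P\{\|p_n-f\|_\infty>5M\varepsilon\}+P\{R_n>M\varepsilon\}.$$

Both terms on the right tend to 0, the first by Lemma 1, and $\varepsilon\in(0,1]$ is arbitrary. ∎

**Remark.** The functions $\Omega$ and $B$ are nondecreasing. So for $f$ and $K$ as in Theorem 1, (2.3) also gives

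$$\sup_{h_n'\le h\le h_n''}\|f_{n,h}-f\|_\infty\to0\qquad\text{w.p. 1}$$

whenever $0<h_n'\le h_n''\to0$ and $n(h_n')^d/\log n\to\infty$. The method does not recover the sharp rates known for kernels of Vapnik–Chervonenkis type, because it ignores cancellation between the errors in different cells.
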